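\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\KL}{\operatorname{KL}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\z}{\mathsf{z}}
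\newcommand{\g}{\mathsf{g}}

\title[Kernel matrices and Wigner matrices]{The Distance from Random
Inner-Product Kernel Matrices to Wigner Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An inner-product kernel matrix is obtained by applying a function $k$ to the
rescaled entries of a $p\times p$ sample covariance matrix of $n$ Gaussian
samples. When $k$ has no linear Hermite component, its spectrum is known to
imitate that of a Wigner matrix. We ask whether the matrix itself is close to
one. For even $k$ and $p/n\to\gamma\le1$, we couple it with a Wigner matrix so
that the difference, apart from a rank-two term found by Fan and Montanari,
tends to zero in spectral norm. For polynomial kernels, both conditions are
necessary. The main step concerns the Wishart matrix with $p=n$. Its
off-diagonal entries have relative entropy of order $n^2$ with respect to
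independent Gaussians, and we show that their absolute values carry only
$o(n^2)$ of it.
\end{abstract}
\maketitle

\section{Introduction}
Let $X\in\R^{p\times n}$ have IID $\N(0,1)$ entries, put $\hat\Sigma=XX^T/n$,
and let $G$ be a symmetric array with IID $\N(0,1)$ entries above the diagonal.
A kernel $k:\R\to\R$ with $\E k(\xi)=0$, where $\xi\sim\N(0,1)$, defines two
$p\times p$ matrices with zero diagonal:
\begin{equation}\label{eq:K}
K(X)_{ii'}=\frac{k(\sqrt n\,\hat\Sigma_{ii'})}{\sqrt n},\qquad
W_{ii'}=\frac{k(G_{ii'})}{\sqrt n}\qquad(i\ne i').
\end{equation}
The first is the inner-product kernel matrix, and the second is a Wigner matrix
whose entries have asymptotically the same law. We study whether $X$ and $G$
can be coupled so that the two matrices are close, as $n,p\to\infty$ with
$p/n\to\gamma\in(0,\infty)$.

\subsection{The Hermite components of a kernel matrix}
Set $a=\E[\xi k(\xi)]$, $\nu=\E[k(\xi)^2]$, $a_2=\E[(\xi^2-1)k(\xi)]/\sqrt2$,
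and
\begin{equation}\label{eq:R}
\tilde R(X)=\frac{a_2}{n\sqrt2}(v\1^T+\1v^T),\qquad
v_i=\frac{\|X_i\|^2-n}{\sqrt n},
\end{equation}
where $X_i$ is the $i$th row of $X$. The question comes from the following
results.

\begin{theorem}[Cheng, Singer \cite{CS}; Fan, Montanari \cite{FM}]
\label{thm:known}
Let $k$ be bounded or a polynomial. The empirical spectral measure of $K(X)$
converges weakly almost surely to a law $\mu_{a,\nu,\gamma}$. For $z\in\C^+$,
its Cauchy transform $g(z)$ is the only solution in $\C^-$ of
\begin{equation}\label{eq:cubic}
z=\frac1g+\frac{a^2\gamma g}{1-a\gamma g}+\gamma(\nu-a^2)g.
\end{equation}
This law is the free convolution of a centered Marcenko-Pastur law, dilated by
$a$, with a semicircle law of variance $\gamma(\nu-a^2)$. If $k$ is a
polynomial, then $\|K(X)-\tilde R(X)\|$ converges almost surely to the largest
modulus of a point in its support.
\end{theorem}

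Write $K_d(X)$ for the kernel matrix of the orthonormal Hermite polynomial of
degree $d$. For every $d\ge2$ and every $\gamma$, the matrix
$K_d(X)-\tilde R(X)$ has the limiting spectrum and norm of $W$. The proof in
\cite{FM} compares its moments with those of a Gaussian model. The simplest
explanation for such a comparison would be that the matrix is a small
perturbation of a Wigner matrix. We show that whether this is so depends on the
parity of $d$ and on a transition at $\gamma=1$, neither of which is visible in
the limiting spectrum.

\subsection{Main results}
\begin{theorem}\label{thm:main}
Let $k$ be even and continuously differentiable, with $\E k(\xi)=0$ and
$|k'(x)|\le Ae^{\beta|x|}$ for some $A,\beta>0$. If $p/n\to\gamma\in(0,1]$,
then there are couplings of $X$ and $G$ under which
\[\|K(X)-\tilde R(X)-W\|\to0\quad\text{in probability}.\]
\end{theorem}

\begin{theorem}\label{thm:converse}
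Let $k$ be a nonzero polynomial with $\E k(\xi)=0$. If $k$ is not even, or if
$\gamma>1$, then there is $c>0$ such that
$\P[\|K(X)-W\|_F^2\ge cp]\to1$ under every sequence of couplings.
\end{theorem}

Since $\|\tilde R(X)\|_F$ is bounded in probability, the two theorems give a
classification.

\begin{corollary}
For a nonzero centered polynomial $k$, couplings with
$\|K(X)-\tilde R(X)-W\|\to0$ in probability exist if and only if $k$ is even
and $\gamma\le1$.
\end{corollary}

Theorem \ref{thm:main} transfers from $W$ to $K(X)-\tilde R(X)$ the first-order
behavior of every statistic that is Lipschitz in the spectral norm. An example
is the maximum of the quadratic form over an arbitrary set of unit vectors,
which covers sparse eigenvalues and spin glass ground states.

We deduce Theorem \ref{thm:main} from two auxiliary results. Put
$U_i=X_i/\|X_i\|$ and $Z_{ii'}=\sqrt n\,U_i^TU_{i'}$, so that $Z$ holds the
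rescaled sample correlations. In entropy statements, arrays are restricted to
$i<i'$, absolute values and signs act entrywise, and $\KL$ is the relative
entropy between laws.

\begin{theorem}\label{thm:entropy}
Let $p=n\to\infty$ and $N=\binom n2$. Then
\[\frac1N\KL(Z\,\|\,G)\to\frac14,\qquad
\frac1N\KL(|Z|\,\|\,|G|)\to0,\qquad
\frac1N\KL(|\sqrt n\hat\Sigma|\,\|\,|G|)\to0.\]
For general $\gamma$, couplings under which
$|\sqrt n\hat\Sigma_{ii'}|=|G_{ii'}|$ for all but $o(p^2)$ pairs, in
expectation, exist if and only if $\gamma\le1$.
\end{theorem}

To leading order, then, the dependence among the entries of a nonsingular
Wishart matrix can be removed by forgetting their signs. In covariance
thresholding under the null model with $\gamma\le1$, the entries that survive
form an Erd\H os--R\'enyi graph up to $o(p^2)$ edges, simultaneously for all
thresholds.

\begin{theorem}\label{thm:smooth}
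Let $k$ be even and smooth, with $\E k(\xi)=0$ and $k'$ compactly supported.
Let $K^\circ$ be defined as in \eqref{eq:K} with $Z$ in place of
$\sqrt n\hat\Sigma$. If $\gamma\le1$, then there are couplings under which
$\|K^\circ-W\|\to0$ in probability.
\end{theorem}

Our couplings are not constructive, and we obtain no rate. Unlike the
polynomial theorem of \cite{FM}, the results are not universal: they fail at
every $\gamma$ when $X$ has $\pm1$ entries (see the end of Section
\ref{sec:overview}).

\subsection{Further related literature}
Theorem \ref{thm:known} has been extended to polynomial scalings
\cite{LY,DLMY}, to sparse spikes \cite{FMR}, and to orthogonally invariant
ensembles \cite{SW}. These equivalence principles compare spectral quantities
and do not couple the matrices.

Wishart and Gaussian Wigner matrices merge in total variation exactly when
$n\gg p^3$ \cite{BDER,JL}. Detection thresholds that depend on the kernel are
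studied for geometric graphs in \cite{MWX,HL,LL}. The closest coupling result
we know is that of Bangachev and Bresler \cite{BB}, who sandwich a geometric
graph between Erd\H os--R\'enyi graphs. In the dense case, their result needs
$n/p\to\infty$. We know of no earlier coupling in spectral norm for
$n\asymp p$.

The usual way to bound relative entropy in these models is to expose the latent
vectors one at a time \cite{BG,BBN}. We use it for the signed array. For the
absolute values, each step of that method is a phase retrieval problem, in
which weak recovery becomes possible above the ratio $1/2$ \cite{MM}. It
therefore cannot be expected to reach $\gamma=1$.

Instead, we bound the conditional entropy of the signs by the integrated error
of an algorithm. This area argument comes from coding theory and low-rank
estimation \cite{MMU,DM}, and its additive form appears in \cite{Ree}. The
algorithm is a matrix version of orthogonal or vector approximate message
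passing \cite{MP,RSF}, built on the optimal spectral denoiser (see
\cite{MKMZ}). We analyze it with graph matrices \cite{AMP}, of which the matrix
$Q(X)$ in \cite{FM} is an example. For Wigner inputs, Gaussian limits of graph
polynomials were proved by Jones and Pesenti \cite{JP}, and freeness of a
family of graph matrices by Potechin and Xu \cite{PX}. Appendix
\ref{app:comb} follows these ideas. A state evolution combining Gaussian and
semicircular variables, for a different model, is given in \cite{CE}.

\subsection{Notation}
$\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius
norm, and $\circ$ the entrywise product. A subscript, as in $K_r(X)$,
$K_r^\circ$ or $W_r$, names the kernel. Kernels act entrywise on vectors.
$U_{[i]}$ is the matrix with rows $U_1,\ldots,U_i$. In expressions such as
$Ux$, the vector $x$ is uniform on the sphere of radius $\sqrt n$ in $\R^n$. On
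this sphere and in Gauss space, we use the Poincar\'e inequality
$\Var f\le2\E\|\nabla f\|^2$ and the sub-Gaussian concentration of Lipschitz
functions. Constants $C$ do not depend on $n$ and may change from line to line.

\section{Overview of proof}\label{sec:overview}
Theorem \ref{thm:entropy} rests on the chain rule
\begin{equation}\label{eq:chain}
\KL(Z\,\|\,G)=\KL(|Z|\,\|\,|G|)+N\log2-H(\sign Z\mid|Z|).
\end{equation}
A direct computation bounds the left side by $N/4+o(N)$. It remains to show
that knowing $|Z|$ lowers the entropy of the signs by the full amount $N/4$. We
reveal $Z$ gradually through a Gaussian channel and estimate it by alternating
two steps. An entrywise step uses $|Z|$, and its error behaves as a
semicircular element free from $Z$. A spectral step uses the Marcenko-Pastur
law, and its error behaves entrywise as independent Gaussian noise. The
integrated error gives exactly the constant $\log2-1/4$. This is done in Section
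\ref{sec:entropy}.

An entropy bound of order $o(p^2)$ cannot detect a low-rank perturbation, so
Theorem \ref{thm:smooth} needs more. In Section \ref{sec:coupling} we couple
one row at a time, in three steps:
\begin{enumerate}
\item Because $k$ is even, the projection of a row on any subspace of dimension
$\delta n$, with $\delta$ small, is close to that of a Wigner row.
\item Theorem \ref{thm:entropy} controls the remaining directions. A minimax
argument then gives one coupling whose error has small variance in every
direction.
\item A matrix whose rows are such errors has small spectral norm.
\end{enumerate}

We now derive Theorem \ref{thm:main} from Theorem \ref{thm:smooth}, and prove
Theorem \ref{thm:converse}. The concentration bound of \cite{FM} requires an
odd kernel, so we use the following special case of the main result of
\cite{Tik}.

\begin{theorem}[Tikhomirov]\label{thm:tik}
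Let $V_1,\ldots,V_{2d}\in\R^d$ be IID and centered, with identity covariance
and $\E(y^TV_1)^4\le B$ for all unit $y$. With probability at least $1-1/d$,
$\|\sum_iV_iV_i^T\|\le C_B(d+\max_i\|V_i\|^2)$.
\end{theorem}

\begin{lemma}\label{lem:approx}
Let $r$ be continuously differentiable, with $\E r(\xi)=0$ and
$|r'(x)|\le Ae^{\beta|x|}$. Then $\E r(Z_{12})=O(1/n)$ and
\[\limsup\,\E\big[\|K_r(X)\|+\|K_r^\circ\|+\|W_r\|\big]
\le C_\gamma\|r'(\xi)\|_{L^4}.\]
\end{lemma}
\begin{proof}
The density of $Z_{12}$ is proportional to $(1-x^2/n)^{(n-3)/2}$, and comparing
it with the normal density gives the first claim. We may thus center the
entries of $K_r^\circ$ at a cost $O(n^{-1/2})$ in norm. The Poincar\'e
inequality for $f$ and $f^2$ gives $\|f\|_{L^4}\le C\|\nabla f\|_{L^4}$ for
centered $f$. The bound for $W_r$ follows from this and Lata\l a's estimate
$\E\|W_r\|\le C_\gamma\|r(\xi)\|_{L^4}$ \cite{Lat}.

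Averaging over the splittings of $\{1,\ldots,p\}$ into halves $I,I^c$ bounds
$\E\|K_r^\circ\|$ by twice the expected norm of the $I\times I^c$ block.
Condition on the matrix $U$ with rows $U_i$, $i\in I^c$. Its norm is at most
$C$ outside an exponentially unlikely event. The rows of the block, multiplied
by $\sqrt n$, are IID copies of the centered vector $r(Ux)$. For unit $y$ and
large $n$,
\[\|y^Tr(Ux)\|_{L^4}\le\tau:=C\|r'(\xi)\|_{L^4}.\]
Add independent Gaussian vectors to make the covariance $\tau^2\Id$, append
further independent rows, and apply Theorem \ref{thm:tik}. Given its own vector
$U_i$, a row has IID entries with bounded moments. Hence all rows have squared
norm at most $C\tau^2n$ with probability $1-O(1/n)$, and then the block has
norm at most $C\tau$. By H\"older's inequality and the Frobenius norm bound,
the exceptional event contributes $O(n^{1/2}n^{-3/4})$ to the expectation.

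Finally, $\sqrt n\hat\Sigma_{12}=\lambda_1\lambda_2Z_{12}$ with
$\lambda_i=\|X_i\|/\sqrt n$. The variable
$\sqrt n\,(r(\lambda_1\lambda_2Z_{12})-r(Z_{12}))$ converges in law and in
moments to $\xi'\xi r'(\xi)$, where $\xi'$ is an independent copy of $\xi$. So
$\E\|K_r(X)-K_r^\circ\|_F^2\to\gamma^2\E[\xi^2r'(\xi)^2]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
First let $k$ be as in Theorem \ref{thm:smooth}, and extend its coupling to $X$
by drawing the row norms independently. Put $b=\E[\xi k'(\xi)]=\sqrt2a_2$ and
$f(x)=xk'(x)-b$. As $\lambda_i=1+v_i/(2\sqrt n)+O(v_i^2/n)$, Taylor's formula
gives
\[K(X)=K^\circ+\tilde R(X)+
\frac{\diag(v)K_f^\circ+K_f^\circ\diag(v)}{2\sqrt n}+E,
\qquad\E\|E\|_F^2=O(1/n).\]
The third term tends to zero in probability by Lemma \ref{lem:approx}, which
proves the theorem for this $k$.

For general $k$, choose $k_1$ as in Theorem \ref{thm:smooth} with
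$\|(k-k_1)'(\xi)\|_{L^4}\le\eps$, and use the coupling for $k_1$. By Lemma
\ref{lem:approx} and \eqref{eq:R}, replacing $k_1$ by $k$ moves $K(X)$,
$\tilde R(X)$ and $W$ by at most $C\eps+o(1)$ in expected norm. Now let
$\eps\to0$ slowly with $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Suppose that $k$ is not even. We may assume its leading coefficient is
positive. For large $y$, the set $\{k>y\}$ is either $(x_+,\infty)$ or
$(-\infty,x_-)\cup(x_+,\infty)$. So $\E[\xi\,1\{k(\xi)>y\}]$ vanishes only in
the second case, with $x_-=-x_+$. If this held for all large $y$, then $k$
would be even. Hence there is a bounded Lipschitz $\psi$ such that
$r(x)=\psi(k(x))$ is centered and $a'=\E[\xi r(\xi)]\ne0$.

By Theorem \ref{thm:known}, the limiting spectral law of $K_r(X)$ has third
moment $a'^3\gamma^2\ne0$, while that of $W_r$ is a semicircle. The
Hoffman--Wielandt inequality gives $\|K_r(X)-W_r\|_F^2\ge cp$ with probability
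tending to one. As $\psi$ is Lipschitz, the claim follows.

Now suppose $\gamma>1$. Put $N=\binom p2$ and $c_0=(1-1/\gamma)^2/2$. Since
$XX^T$ has a lower triangular factor, the entries of $K(X)$ are polynomials of
bounded degree in $D=np-\binom n2=(1-2c_0+o(1))N$ real variables. Cut $\R$ into
$L$ intervals that are equally likely under the law of $k(\xi)$. Encode a
matrix by the word in $\{1,\ldots,L\}^N$ that records the intervals of its
entries multiplied by $\sqrt n$.

By Warren's theorem \cite{War,Alon}, $M\ge D$ polynomials of degree at most $d$
in $D$ variables have at most $(8edM/D)^D$ sign patterns. So $K(X)$ has at most
$(CL)^D$ possible words. The word of $W$ is uniform. It lies within Hamming
distance $c_0N$ of one of these with probability at most
$(CL)^D2^NL^{-(1-c_0)N}$, which tends to zero for large fixed $L$. For small
$\eta>0$, with probability tending to one, at most $c_0N/2$ of the values
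$k(G_{ii'})$ lie within $\eta$ of a cut point. Then
$\|K(X)-W\|_F^2\ge c_0N\eta^2/n$.
\end{proof}

If $X$ has $\pm1$ entries, there are at most $2^{np}$ words. The last argument
then applies at every $\gamma$, with $c_0=1/2$.

\section{Proof of the entropy bound}\label{sec:entropy}
In this section $p=n$.

\subsection{Two estimation errors}
For independent standard normals $\xi,\xi'$, let
\[\phi(r)=\E\big(\xi-\E[\xi\mid\xi^2,\ \sqrt r\,\xi+\xi']\big)^2.\]
In a tracial noncommutative probability space, let $w$ have the centered
Marcenko-Pastur law of ratio one, and let $\varsigma$ be a standard
semicircular element free from $w$. Let $m(s)$ be the squared $L^2$ distance
from $w$ to the space of functions of $\sqrt s\,w+\varsigma$, and put
\[R(s)=\frac1{m(s)}-1-s.\]
The following is proved in Appendix \ref{app:free}.

\begin{proposition}\label{prop:m}
The function $m$ is continuously differentiable and decreases from $1$ to $0$,
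with $m'<0$. Moreover $R(s)=O(s^{1/3})$ as $s\to\infty$,
$\int_0^\infty m\,dR=1/2$, and
\begin{equation}\label{eq:stable}
\frac{m^2}{|m'|}+\frac{m^{1/3}}3>1\quad\text{on }[0,\infty).
\end{equation}
\end{proposition}

\begin{lemma}\label{lem:area}
The function $T(s)=\phi^{-1}(m(s))-R(s)$ is an increasing bijection of
$[0,\infty)$, and $\int_0^\infty m(T^{-1}(t))\,dt=2\log2-\frac12$.
\end{lemma}
\begin{proof}
We have $\phi(r)=\E[\xi^2\phi_0(r\xi^2)]$, where $\phi_0(u)$ is the minimum
mean squared error for a uniform sign in Gaussian noise at signal-to-noise
ratio $u$. By \cite{GWSV}, $-\phi_0'$ is the expected square of the posterior
variance. So $0<-\phi_0'\le\phi_0$, and $\phi_1(u)=e^u\phi_0(u)$ is
nondecreasing. A change of scale gives
\[(1+2r)^{3/2}\phi(r)=\E\Big[\xi^2\phi_1\Big(\frac{r\xi^2}{1+2r}\Big)\Big],\]
which is nondecreasing and at least one. Hence
$|\phi'|\le3\phi/(1+2r)\le3\phi^{5/3}$. By \eqref{eq:stable},
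\[T'=\frac{|m'|}{m^2}\left(\frac{m^2}{|\phi'(\phi^{-1}(m))|}
+\frac{m^2}{|m'|}-1\right)>0.\]
Also $T(0)=0$, and $T\ge(m^{-2/3}-1)/2-R\to\infty$. The integral equals
$\int m\,dT=\int_0^\infty\phi(r)\,dr-\int m\,dR$.

We use the formula of \cite{GSV}: the entropy of a finitely supported random
vector is half the integral, over signal-to-noise ratios, of its minimum mean
squared error in Gaussian noise. Applied conditionally on $\xi^2$, it gives
$\int_0^\infty\phi=2\log2$.
\end{proof}

\subsection{Networks}
Besides the entries $x_{ij}$ of $X$, take independent standard normals
$\eta_{\{i,i'\},j}$ for $i\ne i'$ and $j\le n$. As in \cite{FM}, a
\emph{$p$-vertex} carries a row index and an \emph{$n$-vertex} carries a column
index.

\begin{definition}
The two \emph{atoms} are hypergraphs with terminal $p$-vertices $u,v$ and one
$n$-vertex $j$. The atom $\z$ has edges $\{u,j\}$ and $\{v,j\}$. The atom $\g$
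has the single edge $\{u,v,j\}$. A \emph{network} is built from atoms by
composition in series, written $\alpha\beta$, and in parallel, written
$\alpha\|\beta$. Networks are identified up to isomorphisms that fix the
terminals and preserve vertex types. Each is an atom, a \emph{series network}
or a \emph{parallel network}, according to the last operation used. A
\emph{branch} is an atom or a series network. A \emph{link} is an atom or a
parallel network.
\end{definition}

Let $|\alpha|$ be the number of interior (non-terminal) vertices of $\alpha$. A
\emph{labeling} maps the vertices of each type injectively into
$\{1,\ldots,n\}$, and so assigns a variable $x_{ij}$ or $\eta_{\{i,i'\},j}$ to
each edge. Define
\[Z_\alpha(i,i')=n^{-|\alpha|/2}
\sum_{\substack{\text{labelings}\\u\mapsto i,\ v\mapsto i'}}\
\prod_{\text{edges}}(\text{assigned variable}),\qquad
M_\alpha=Z_\alpha/\sqrt n,\]
with zero diagonal. Thus $Z_\z=\sqrt n\hat\Sigma$ off the diagonal, and $Z_\g$
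is a copy of $G$ independent of $X$.

Extend these definitions linearly to finite combinations of networks. Declare
distinct networks orthogonal, and let $\|\alpha\|^2$ be the number of
automorphisms of $\alpha$. A combination is \emph{symmetric} if it is invariant
under the exchange of terminals $\alpha\mapsto\alpha^T$. For a random matrix
put $\|M\|_{(q)}=(n^{-1}\E\Tr(MM^T)^{q/2})^{1/q}$, and write $M\approx M'$ if
$\|M-M'\|_{(2)}\to0$. The following is proved in Appendix \ref{app:comb}.

\begin{proposition}\label{prop:calc}
For every combination $h$, we have $\|M_h\|_{(2)}\to\|h\|$, and both
$\|M_h\|_{(q)}$ and $\|Z_h(1,2)\|_{L^q}$ are bounded for each $q<\infty$.
\begin{enumerate}
\item Let $b\perp\z$ be a symmetric unit combination of branches. Let $f$ be a
polynomial with $f(\xi,\xi')=c_1\xi+c_2\xi'+f_\perp$, where
$f_\perp\perp1,\xi,\xi'$. With $f$ applied entrywise off the diagonal,
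\[f(Z_\z,Z_b)/\sqrt n\approx M_{c_1\z+c_2b+h}\]
for a symmetric combination $h$ of parallel networks with
$\|h\|=\|f_\perp\|_{L^2}$.
\item Let $\sigma\perp\z$ be a symmetric unit combination of links. Let $f$ be
a polynomial with $f(\sqrt s\,w+\varsigma)=c_1w+c_2\varsigma+f_\perp$, where
$f_\perp\perp1,w,\varsigma$. With $f$ applied as a matrix polynomial,
\[f(\sqrt s\,M_\z+M_\sigma)\approx M_{c_1\z+c_2\sigma+h}\]
for a symmetric combination $h$ of series networks with
$\|h\|=\|f_\perp\|_{L^2}$.
\end{enumerate}
\end{proposition}

\subsection{Estimating the signs}
For $t>0$, let $\mathcal Y_t$ be generated by $|Z|$ and $\sqrt t\,Z+Z_\g$, and
put $\mmse_n(t)=\E(Z_{12}-\E[Z_{12}\mid\mathcal Y_t])^2$.

\begin{lemma}\label{lem:mmse}
For every $t>0$, $\limsup_n\mmse_n(t)\le m(T^{-1}(t))$.
\end{lemma}
\begin{proof}
Call a symmetric combination $h$ \emph{observable} if
$M_h\approx\E[M_h\mid\mathcal Y_t]$. Since $Z_{12}-Z_\z(1,2)\to0$ in every
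$L^q$, the observable combinations form a vector space containing
$\sqrt t\,\z+\g$. Conditional expectations inherit the moment bounds of
Proposition \ref{prop:calc}. By interpolation, the approximation of an
observable $h$ therefore holds in every $\|\cdot\|_{(q)}$, and entrywise in
every $L^q$. So the combinations produced by Proposition \ref{prop:calc} are
observable when $f$ is a matrix polynomial of an observable, or an entrywise
polynomial of an observable and of $Z_\z\circ Z_\z$.

Let $\mathcal S$ be the set of $s>0$ for which $\sqrt s\,\z+\sigma$ is
observable for some unit combination of links $\sigma\perp\z$. Then
$t\in\mathcal S$. Let $\mathcal R$ consist of $0$ and of those $r>0$ for which
$\sqrt r\,\z+b$ is observable for some unit combination $b$ of series networks.

We use an elementary identity. Let $e,e'$ be orthonormal, let $\hat e$ be the
projection of $e$ on a closed subspace containing $\sqrt s\,e+e'$, and let
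$\mu=\|e-\hat e\|^2$. Then $\langle\hat e,e\rangle=\|\hat e\|^2=1-\mu$ and
$\langle\hat e,\sqrt s\,e+e'\rangle=\sqrt s$, so
\begin{equation}\label{eq:proj}
\hat e=(1-\mu)e+\sqrt s\,\mu e'+e_\perp,\qquad
e_\perp\perp e,e',\qquad\|e_\perp\|^2=\mu(1-\mu-s\mu).
\end{equation}
In particular $R\ge0$.

\emph{Spectral step.} Let $s\in\mathcal S$ and $\mu=m(s)$. Approximate the
projection of $w$ on the functions of $\sqrt s\,w+\varsigma$ by a centered
polynomial. Proposition \ref{prop:calc}(2) gives an observable
$c_1\z+c_2\sigma+h$, with $(c_1,c_2,\|h\|)$ arbitrarily close to the values in
\eqref{eq:proj}. Hence
\begin{equation}\label{eq:upper}
\limsup_n\mmse_n(t)\le m(s).
\end{equation}
Subtracting $c_2(\sqrt s\,\z+\sigma)$ leaves $(c_1-c_2\sqrt s)\z+h$. If
$R(s)>0$, then $(c_1-c_2\sqrt s)^2/\|h\|^2$ is arbitrarily close to
$(1-\mu-s\mu)/\mu=R(s)$. In all cases, $R(s)$ lies in the closure of
$\mathcal R$.

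\emph{Entrywise step.} Let $r\in\mathcal R$, $\mu=\phi(r+t)$ and
$b'=(\sqrt r\,b+\sqrt t\,\g)/\sqrt{r+t}$. Then $b'\perp\z$ is a unit
combination of branches, and $\sqrt{r+t}\,\z+b'$ is observable. The pair
$(\xi^2,\sqrt{r+t}\,\xi+\xi')$ has an exponential moment, so the conditional
mean of $\xi$ given this pair is an $L^2$ limit of centered polynomials in it.
Proposition \ref{prop:calc}(1) gives an observable $c_1\z+c_2b'+h$ with
coefficients arbitrarily close to those of \eqref{eq:proj} for $s=r+t$.

If $r>0$, subtract the multiple of $\sqrt r\,\z+b$ that cancels $b$. In the
limit, the coefficient of $\z$ is $1-\mu-r\mu\ge t\mu>0$. The rest is a
combination of $\g$ and of parallel networks, with squared norm
\[t\mu^2+\mu(1-\mu-(r+t)\mu)=\mu(1-\mu-r\mu).\]
So $1/\phi(r+t)-1-r$ lies in the closure of $\mathcal S$.

Let $s^*=\sup\mathcal S$. If $s^*=\infty$, then \eqref{eq:upper} finishes the
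proof. Otherwise the two steps and continuity give
$s^*\ge1/\phi(R(s^*)+t)-1-R(s^*)$. This says $\phi(R(s^*)+t)\ge m(s^*)$, that
is, $T(s^*)\ge t$. The result follows from Lemma \ref{lem:area} and
\eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:entropy}]
The formula of \cite{GSV}, applied conditionally on $|Z|$, gives
$H(\sign Z\mid|Z|)=\frac N2\int_0^\infty\mmse_n(t)\,dt$. The density of
$Z_{12}$ is uniformly bounded and $\phi_0$ decays exponentially, so
\[\mmse_n(t)\le\E[Z_{12}^2\phi_0(tZ_{12}^2)]\le\min(1,Ct^{-3/2}).\]
Lemmas \ref{lem:area} and \ref{lem:mmse} therefore yield
\begin{equation}\label{eq:signs}
H(\sign Z\mid|Z|)\le N(\log2-\tfrac14)+o(N).
\end{equation}

Given $U_{[i]}$, the row $(Z_{i+1,l})_{l\le i}$ has the law of
$\rho_i^{1/2}\theta$. Here $\rho_i=U_{[i]}U_{[i]}^T$, and $\theta\in\R^i$ has
identity covariance and density proportional to
$(1-\|\theta\|^2/n)^{(n-i-2)/2}$. By Stirling's formula, the relative entropy
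of $\theta$ with respect to $\N(0,\Id)$ is $O(\log n)$, uniformly in $i<n$. As
$\Tr\rho_i=i$, that of $\rho_i^{1/2}\theta$ is
$-\frac12\log\det\rho_i+O(\log n)$.

By Gram--Schmidt, $\det\rho_i$ is a product of
$\mathrm{Beta}(\frac{n-l}2,\frac l2)$ variables over $1\le l<i$. Their
logarithms have means $\log(1-l/n)+O(1/(n-l))$. The chain rule and convexity
give
\[\KL(Z\,\|\,G)\le-\frac{n^2}2\int_0^1(1-u)\log(1-u)\,du+o(n^2)
=\frac N4+o(N).\]
Together with \eqref{eq:chain} and \eqref{eq:signs}, this proves the first two
limits. Conditioning on the row norms gives the third:
\[\KL(|\sqrt n\hat\Sigma|\,\|\,|G|)\le\KL(|Z|\,\|\,|G|)
+N\,\E\big[\tfrac12(\lambda_1^2\lambda_2^2-1)-\log\lambda_1\lambda_2\big]
=o(N).\]

By Marton's inequality \cite{Mar}, a law on $\R^N$ at relative entropy $\kappa$
from a product law can be coupled with it so that at most $\sqrt{N\kappa/2}$
coordinates differ in expectation. This gives the coupling for $p=n$. For
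$p<n$ we restrict it, and for $n<p=n+o(n)$ we draw the extra entries
independently. For $\gamma>1$, the proof of Theorem \ref{thm:converse} with
$k(x)=x^2-1$ shows that a positive fraction of the entries must differ.
\end{proof}

\section{Coupling in spectral norm}\label{sec:coupling}
We now prove Theorem \ref{thm:smooth}. Throughout this section $k$ is as in
that theorem, so $k$ and all its derivatives are bounded. We begin with the
norm estimate that the rows must feed into.

\begin{lemma}\label{lem:mart}
For all $L,\eta>0$ there is $\eps>0$ with the following property. Let
$\Delta\in\R^{p\times p}$ have rows $\Delta_i$ adapted to a filtration. Suppose
that for every unit $y$, conditionally on the past, $y^T\Delta_i$ is centered,
has variance at most $\eps$, and satisfies
$\E e^{\theta y^T\Delta_i}\le e^{L\theta^2}$ for all $\theta$. Then, as
$p\to\infty$,
\[\P\big[\|\Delta\|>\eta\sqrt p\ \text{ and }\
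\max_i\|\Delta_i\|^2\le\eps p\big]\to0.\]
\end{lemma}
\begin{proof}
Every unit vector $z$ splits into a part with at most $\delta p$ nonzero
entries and a part with entries bounded by $(\delta p)^{-1/2}$. We bound
$\|\sum_iz_i\Delta_i\|$ for each part.

For a fixed unit $z$, put $V_i=\sum_{l\le i}z_l\Delta_l$, so that
\[\|V_i\|^2=\sum_{l\le i}z_l^2\|\Delta_l\|^2
+2\sum_{l\le i}z_lV_{l-1}^T\Delta_l.\]
Stop when $\|V_i\|$ first exceeds $\ell=\eta\sqrt p/4$. The stopped value of
the last sum has moment generating function at most $e^{L\theta^2\ell^2}$. If
all $\|\Delta_l\|^2\le\eps p\le\ell^2/2$, then stopping requires this sum to
exceed $\ell^2/4$, which has probability at most $e^{-\ell^2/(64L)}$. For small
$\delta=\delta(L,\eta)$, a union bound over supports and $\frac12$-nets bounds
the sparse part by $2\ell$.

The other part contributes at most
$(\delta p)^{-1/2}\max_{\sigma\in\{\pm1\}^p}\|\sum_i\sigma_i\Delta_i\|$. Take
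$\theta=16/(\eta\sqrt\delta)$. The inequality $e^u\le1+u+u^2e^{|u|}$ and
Cauchy--Schwarz bound the conditional mean of $e^{\pm\theta y^T\Delta_i}$ by
$1+C_{\theta,L}\sqrt\eps$, which is at most $2$ for small $\eps$. So
$\sum_i\sigma_iy^T\Delta_i>4p/\theta$ has probability at most $2^pe^{-4p}$. A
union bound over $\sigma$ and a $\frac12$-net of size $5^p$ bounds the maximum
by $8p/\theta$. This part is thus at most $\eta\sqrt p/2$.
\end{proof}

\subsection{Low-dimensional projections of a row}
\begin{definition}
Let $U\in\R^{i\times n}$ have unit rows, with $i\le n$, and put $H=UU^T-\Id$.
We call $U$ \emph{regular} if
\[\|U\|\le3,\qquad\max_c\sum_aH_{ac}^4\le4/n,\qquad
\|H\circ H-\1\1^T/n\|\le n^{-1/4}.\]
\end{definition}
Regularity is preserved by deleting rows. For $\gamma<1$, the matrix $U_{[p]}$
is regular with probability tending to one. The first bound is standard, the
second is a moment bound for sums of IID variables, and the third follows from
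Lemma \ref{lem:approx} with $r(x)=x^2-1$.

The next proof bounds a transport cost by a Stein kernel, as in \cite{LNP}.

\begin{lemma}\label{lem:low}
Fix $\delta\in(0,1)$. Let $U$ be regular, let $F$ have at most $\delta n$
orthonormal rows in $\R^i$, and let $\Lambda\succeq0$ be diagonal with
$\Tr\Lambda\le1$. Then $g=Ux$ and $g'\sim\N(0,\Id)$ can be coupled so that
\[\E\|\Lambda^{1/2}F(k(g)-k(g'))\|^2\le C\delta^{1/4}+o(1),\]
uniformly in $i,U,F,\Lambda$.
\end{lemma}
\begin{proof}
Take $g,g'$ independent. Put $g^t=\sqrt t\,g+\sqrt{1-t}\,g'$, $d=k'(g^t)$ and
$D=\diag(d)$. We first show that, uniformly over unit $y$ and $t\in[0,1]$,
\begin{equation}\label{eq:stein}
\E\|FD(H-gg^T/n)Dy\|^2\le C\sqrt\delta+o(1).
\end{equation}
The pair $(g,g')$ satisfies a Poincar\'e inequality with an absolute constant.
Since $k'$ is odd, $\E d=0$, and hence $\E dd^T\preceq C\Id$. The numbers
$\pi_a=\|Fe_a\|^2\le1$ sum to at most $\delta n$, so
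$\sum_a\pi_aH_{ac}^2\le2\sqrt\delta$ by Cauchy--Schwarz.

The derivative of $FDHDy$ in $g_a^t$ is
$k''(g_a^t)[(HDy)_aFe_a+y_aFDHe_a]$. The bound on $\E dd^T$ gives
\[\E(HDy)_a^2\le C\sum_cH_{ac}^2y_c^2,\qquad
\E\|FDHe_a\|^2\le C\sum_c\pi_cH_{ca}^2.\]
So $FDHDy$ has total variance at most $C\sqrt\delta$.

For its mean, let $b=\E k''(\xi)$. For $a\ne c$ we may write $g_a=x_1$ and
$g_c=hx_1+\sqrt{1-h^2}\,x_2$, with $h=H_{ac}$. Then $\E d_ad_c$ vanishes at
$h=0$, and its derivative in $h$ is
\[\sqrt t\,\E\big[k'(g_a^t)k''(g_c^t)(x_1-hx_2/\sqrt{1-h^2})\big]
=tb^2+o(1)\]
for $|h|\le(4/n)^{1/4}$. Since $H\circ H$ has bounded row sums,
\[\E DHD=tb^2\,H\circ H+o(1)=tb^2\,\1\1^T/n+o(1)\]
in spectral norm.

The vector $Dg$ has mean $(\sqrt t\,b+o(1))\1$, covariance at most $C\Id$, and
norm at most $C\sqrt n$. So $F(Dg)(Dg)^Ty/n$ is within $C\sqrt\delta+o(1)$ of
$tb^2F\1\1^Ty/n$ in $L^2$. The two rank-one terms cancel, and
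\eqref{eq:stein} follows.

Integration by parts on the sphere gives $\E[gf(g)]=\E[\tau\nabla f(g)]$, with
$\tau=\frac n{n-1}(UU^T-gg^T/n)$. Note that $\tau-\Id=H-gg^T/n+O(1/n)$ in norm.
Let $V_t=Fk(g^t)+\sigma\zeta$, where $\zeta$ is an independent standard
Gaussian vector. Put $\Gamma=FD(\tau-\Id)DF^T$ and
$\omega_a=(\tau_{aa}-1)k''(g_a^t)$. For a test function $\psi$,
\[\frac d{dt}\E\psi(V_t)
=\frac12\E\big[\langle\Gamma,\nabla^2\psi(V_t)\rangle
+\langle F\omega,\nabla\psi(V_t)\rangle\big]
=\frac12\E\langle\sigma^{-1}\Gamma\zeta+F\omega,\nabla\psi(V_t)\rangle.\]
Here $\E\|\omega\|^2=O(1/n)$, and each coordinate of $\Gamma\zeta$ has second
moment at most $C\sqrt\delta+o(1)$ by \eqref{eq:stein}.

Thus the law of $\Lambda^{1/2}V_t$ solves a continuity equation whose velocity
has $L^2$ norm at most $C\delta^{1/4}/\sigma+o(1)$. This bounds the quadratic
Wasserstein distance between its endpoints \cite[Theorem 8.3.1]{AGS}. Removing
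$\sigma\zeta$ at both ends costs at most $2\sigma$. Take $\sigma=\delta^{1/8}$.
\end{proof}

\subsection{Coupling a whole row}
Let $\mu_U$ be the law of $|Ux|$, and let $Q$ be the law of $|g'|$ in the same
dimension. Given a constant $C_0$ and a sequence $\eps_n\to0$, call a law $\mu$
\emph{admissible} if it is a mixture of laws $\mu_U$ with $U$ regular, and if
all Borel sets $B,B'$ satisfy
\begin{equation}\label{eq:adm}
\dist(B,B')^2\le C_0\big(\eps_nn-\log\mu(B)-\log Q(B')\big).
\end{equation}

\begin{lemma}\label{lem:row}
For every $\eta>0$ and all large $n$, each admissible $\mu$ has a coupling
$(u,u')$ with $Q$ such that $\Delta=k(u)-k(u')$ satisfies
\[\P[\|\Delta\|^2>\eta n]\le n^{-2},\qquad\E\Delta\Delta^T\preceq\eta\Id.\]
\end{lemma}
\begin{proof}
The couplings with the first property form a convex, weakly compact set. By the
minimax theorem, it suffices to find, for each $\Theta\succeq0$ of trace one,
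such a coupling with $\E\Delta^T\Theta\Delta\le\eta$. Every coupling has
$\E\Delta\Delta^T\preceq C\Id$, by the Poincar\'e inequality and
$\E k(Z_{12})=O(1/n)$.

Fix a large integer $J$ and a small $\delta_0$, and put
$\delta_{j+1}=\delta_j^4$. Let $\theta_1\ge\theta_2\ge\cdots$ be the
eigenvalues of $\Theta$. For some $j<J$, those with
$\delta_{j+1}n<l\le\delta_jn$ sum to at most $1/J$. Put $\delta=\delta_{j+1}$,
and let $F$ and $\Lambda$ hold the eigenvectors and eigenvalues with
$l\le\delta n$.

Partition $\R^i$ into cells according to the cube of a grid of side $\delta$
that contains $Fk(u)$. As $\|Fk(u)\|\le C\sqrt n$, there are at most
$e^{Cn\delta\log(1/\delta)}\le e^{\sqrt\delta n}$ cells. Lemma \ref{lem:low}
extends to mixtures by convexity. Draw the cells of $u$ and $u'$ according to
its coupling.

With probability at least $1-2e^{-\sqrt\delta n}$, both cells have mass at
least $e^{-2\sqrt\delta n}$. Let $\mu_1,Q_1$ be the laws conditioned on two
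such cells. By \eqref{eq:adm}, sets with $\mu_1(B)\ge n^{-3}$ and
$Q_1(B')\ge n^{-3}$ are at distance less than $\ell=C\delta^{1/4}\sqrt n$.
Hence $\mu_1(B)\le Q_1(B^\ell)+n^{-3}$ for all $B$, where $B^\ell$ is the
closed $\ell$-neighborhood of $B$. By Strassen's theorem \cite{Str}, we can
couple $\mu_1$ and $Q_1$ within distance $\ell$, outside an event of
probability $n^{-3}$. Use these couplings within the cells, and arbitrary ones
for the remaining pairs of cells.

Then $\|\Delta\|^2\le C\sqrt\delta\,n$ with probability at least $1-n^{-2}$.
Resampling within cells moves each coordinate of $F\Delta$ by at most
$2\delta$. Since $\theta_l\le1/(\delta_jn)$ for $l>\delta_jn$, the three groups
of eigenvalues contribute
\[\E\Delta^T\Theta\Delta\le C\delta^{1/4}+\frac CJ
+\frac{C\sqrt\delta}{\delta_j}+o(1)\le C\delta_0+\frac CJ+o(1).\qedhere\]
\end{proof}

The entropy bound is an average, whereas we need every row to be admissible.
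The next lemma obtains this from a maximal inequality. Let $\mathcal Z_i$ be
generated by the $|Z_{ab}|$ with $a,b\le i$.

\begin{lemma}\label{lem:adm}
Let $\gamma<1$. There are decreasing events $S_i\in\sigma(U_{[i]})$ with
$\P[S_p]\to1$, a constant $C_0$, and $\eps_n\to0$, with the following property.
Whenever $\P[S_i\mid\mathcal Z_i]\ge1/2$, the law $\mu_i$ of $|U_{[i]}x|$ given
$\mathcal Z_i$ and $S_i$ is admissible. Here $x$ is independent of $X$.
\end{lemma}
\begin{proof}
Extend $X$ to $n$ rows. Let $\kappa_i$ be the expected relative entropy, with
respect to $Q$, of $|U_{[i]}x|$ given $\mathcal Z_i$. By convexity and data
processing, $\kappa_i$ is nondecreasing. By the chain rule and Theorem
\ref{thm:entropy}, $\sum_{i<n}\kappa_i=o(n^2)$. As $\gamma<1$, it follows that
$\kappa_p=o(n)$.

Let $f$ be the density of $|U_{[p]}x|$ given $\mathcal Z_p$ with respect to
$Q$, evaluated at $|U_{[p]}x|$. Since $\E\log_+f\le\kappa_p+1$, there is
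$\eps_n\to0$ with $\eps_nn\ge1$ such that $\mathcal E=\{f\le e^{\eps_nn}\}$ has
probability tending to one. For all $i\le p$ and all $B$,
\begin{equation}\label{eq:dom}
\P[\mathcal E,\ |U_{[i]}x|\in B\mid\mathcal Z_i]\le e^{\eps_nn}Q(B).
\end{equation}
Let $S_i$ be the event that $U_{[i]}$ is regular and that
$\P[\mathcal E\mid U_{[l]}]\ge1/2$ for all $l\le i$. Doob's maximal inequality
gives $\P[S_p]\to1$.

Let $\mu_i(B)=q>0$. Given $\mathcal Z_i$ and $S_i$, the matrix $U=U_{[i]}$
satisfies $\mu_U(B)\ge q/2$ with probability at least $q/2$. For such $U$,
concentration on the sphere gives $\mu_U(B^\ell)\ge3/4$ with
$\ell^2=C\log(2/q)$. Hence $\P[\mathcal E,\ |Ux|\in B^\ell\mid U]\ge1/4$. By
\eqref{eq:dom}, $Q(B^\ell)\ge e^{-\eps_nn}q/16$. Gaussian concentration bounds
$\dist(B^\ell,B')^2$ by $-C\log(Q(B^\ell)Q(B'))$, which gives \eqref{eq:adm}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth} (Case $\gamma<1$)]
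We construct the lower triangular rows of $|G|$ in order, using a fresh uniform
variable for each. Let $\mathcal F_i$ be generated by $\mathcal Z_i$, the
events $S_1,\ldots,S_i$, and the first $i$ uniform variables. Put
$S_i'=S_i\cap\{\P[S_i\mid\mathcal Z_i]\ge1/2\}$. By Doob's inequality for
$\P[S_p\mid\mathcal Z_i]$, all the $S_i'$ occur with probability tending to
one.

On $S_i'$, the row $u=(|Z_{i+1,l}|)_{l\le i}$ has law $\mu_i$ given
$\mathcal F_i$. Generate $u'=(|G_{i+1,l}|)_{l\le i}$ from $u$ by the coupling
of Lemma \ref{lem:row}. It can be chosen measurably in $\mu_i$, because the
conditions of that lemma are closed and leave a compact set of choices. Off
$S_i'$, draw $u'$ independently from $Q$. In both cases $u'$ has law $Q$ given
$\mathcal F_i$. After attaching independent signs, $G$ has the required law.

Let $\Delta_{i+1}=1_{S_i'}(k(u)-k(u')-\E k(Z_{12})\1)$, padded with zeros.
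These rows are adapted and conditionally centered. They are sub-Gaussian with a
constant depending only on $k$, since $y^Tk(Ux)$ is Lipschitz in $x$ and has
the same mean for every regular $U$. Their covariances and norms are controlled
by Lemma \ref{lem:row}, whose parameter we may take as small as Lemma
\ref{lem:mart} requires.

When all the $S_i'$ occur, $K^\circ-W=(\Delta+\Delta^T)/\sqrt n+O(n^{-1/2})$ in
norm. So for each $\eta>0$ there are couplings with
$\P[\|K^\circ-W\|>\eta]\to0$. Let $\eta\to0$ slowly with $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth} (Case $\gamma=1$)]
Append columns to $X$ so that it has $n'=\lceil(1+\delta)n\rceil$ of them. Let
$U_i'$ and $Z'$ correspond to the larger matrix, and regard $U_i$ as a vector
in $\R^{n'}$. The previous case applies to $Z'$. It thus suffices to show that
the lower triangular rows of $k(Z)-k(Z')$, after centering, satisfy Lemma
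\ref{lem:mart} with $\eps=C\delta$. We can then let $\delta\to0$.

Expose the rows of the larger matrix in order, and write $U=U_{[i]}$,
$U'=U_{[i]}'$. We may assume $\|U\|,\|U'\|\le3$ and
$\|U_l-U_l'\|^2\le2\delta$ for $l\le i$, replacing the row by zero otherwise.
These bounds hold for all $i$ with probability tending to one. The next row is
$k(Ux)-k(U'x')$, where $x=\sqrt n\,U_{i+1}$ and $x'=\sqrt{n'}\,U_{i+1}'$. It is
sub-Gaussian as before.

We have $Ux'=\theta Ux$, where
$n\theta^2/n'\sim\mathrm{Beta}(\frac n2,\frac{n'-n}2)$. So
$\E(\theta-1)^2\le C\delta/n$ and $\E\|k(Ux)-k(Ux')\|^2\le C\delta$. Next, with
$d=k'(Ux')$ and $d'=k'(U'x')$, the gradient of $y^T(k(Ux')-k(U'x'))$ in $x'$ is
\[U^T((d-d')\circ y)+(U-U')^T(d'\circ y).\]
Since $k''$ is bounded and $\E d'd'^T\preceq C\Id$, each term has mean square
at most $C\sum_ly_l^2\|U_l-U_l'\|^2\le C\delta$. The Poincar\'e inequality
gives the required variance bound.

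Finally, the row has norm at most $C|\theta-1|\sqrt n+C\|(U-U')x'\|$. By
concentration, this is at most $C\sqrt{\delta n}$ outside an exponentially
unlikely event.
\end{proof}

\appendix
\section{Products of graph matrices}\label{app:comb}
We prove Proposition \ref{prop:calc}. Call two vertices adjacent if they share
an edge. The following facts hold by induction on the construction of a
network.
\begin{itemize}
\item Every edge contains an interior vertex, and every vertex lies on a simple
path between the terminals.
\item A network is uniquely a parallel composition of branches. Their interiors
are the components of its interior.
\item A network is uniquely a series composition of links. The vertices that
separate its terminals are the junctions between these links, and the
$n$-vertices of those links that equal $\z$.
\end{itemize}

Distinct multilinear monomials are orthogonal, so $\|M_h\|_{(2)}\to\|h\|$.
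Gaussian hypercontractivity then bounds the moments of $Z_h(1,2)$.

To bound $\|M_\alpha\|_{(2q)}$, expand $\E\Tr(M_\alpha M_\alpha^T)^q$ over $2q$
consecutive labeled copies of $\alpha$. In a nonzero term, every variable and
hence every label occurs in at least two copies. Charge $\frac12$ to the first
and to the last copy in which each label occurs. Consider a copy other than the
first or last. One terminal label occurs earlier, the other occurs later, and
each edge occurs earlier or later. So some label on a path between the
terminals occurs both earlier and later, and is not charged. There are thus at
most $q(|\alpha|+1)+1$ labels. The normalization is $n^{-q(|\alpha|+1)}$, so
the expected trace is $O(n)$.

\begin{lemma}\label{lem:prod}
If $\alpha$ is a branch and $\beta=\beta_1\|\cdots\|\beta_r$ is decomposed into
branches, then each off-diagonal entry satisfies
\begin{equation}\label{eq:had}
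Z_\alpha\circ Z_\beta=Z_{\alpha\|\beta}
+\sum_l\langle\alpha,\beta_l\rangle Z_{\beta\setminus\beta_l}+o(1)
\quad\text{in }L^2,
\end{equation}
where the empty composition gives $1$. If $\alpha$ is a link and
$\beta=\beta_1\cdots\beta_r$ is decomposed into links, then
\begin{equation}\label{eq:mat}
M_\alpha M_\beta\approx M_{\alpha\beta}
+\langle\alpha^T,\beta_1\rangle M_{\beta_2\cdots\beta_r}
+1\{\alpha=\beta_1=\z\}M_\beta,
\end{equation}
where the empty composition gives $\Id$.
\end{lemma}
\begin{proof}
Group pairs of labelings by the pattern of coincidences between them, and merge
coinciding vertices. Call an edge \emph{single} if it comes from only one
factor. Call an interior vertex of the merged hypergraph \emph{saturated} if it
lies in no single edge. A saturated vertex and all of its neighbors are shared
by the two factors.

If there are $V$ interior vertices, of which $I$ are saturated, then the sum
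over labelings has $L^2$ norm $O(n^{(V+I)/2})$. Indeed, in a nonzero term of
its second moment, each unsaturated vertex of the second labeling must reuse a
label of the first. The same bound holds if any centered polynomial of a
variable is treated as a single edge. In the surviving patterns below, every
doubled edge contains a saturated vertex. Writing $x^2=1+(x^2-1)$, we may
therefore replace its squared variable by $1$.

In \eqref{eq:had}, a pattern with $c$ shared interior vertices has size
$O(n^{-(c-I)/2})$ after normalization. It survives only if all of them are
saturated. They then form a union of interior components in each factor. So
either there are none, or $\alpha$ is identified with one $\beta_l$ by an
isomorphism. These are the terms of \eqref{eq:had}.

For \eqref{eq:mat}, let $u,o$ be the terminals of $\alpha$ and $o,v$ those of
$\beta$. Let $A\ni o$ be the set of shared vertices, and let $B\subseteq A$
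consist of those that are unsaturated or equal to $u$ or $v$. Then
$I=|A|-|B|$. For $i\ne i'$ we have $V=|\alpha|+|\beta|+2-|A|$, so the pattern
contributes $O(n^{(1-|B|)/2})$ to $\sqrt n(M_\alpha M_\beta)_{ii'}$. The set
$B$ is nonempty because $\alpha$ is connected. Only patterns with $B=\{b\}$
survive.

In such a pattern, $A\setminus b$ is a union of components of $\alpha-b$, and
also of $\beta-b$, and it contains neither $u$ nor $v$. Each of these
components contains a terminal of its factor, hence contains $o$. If $b=o$,
then $A=\{o\}$ and we obtain $M_{\alpha\beta}$. Otherwise, either $b=u$ or $b$
separates the terminals of $\alpha$, and likewise in $\beta$.

If $b=u$, then $b$ is a junction of $\beta$, and the part of $\beta$ before it
is identified with the link $\alpha^T$. This gives the second term when
$r\ge2$. If $b\ne u$, then $\alpha=\z$, $b$ is its $n$-vertex, and $A=\{o,b\}$.
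This forces $\beta_1=\z$ and gives the third term.

For $i=i'$, the vertex $u=v$ lies in $B$, and the same count bounds the
contribution to $(M_\alpha M_\beta)_{ii}$ by $O(n^{(1-|B|)/2})$. The case
$B=\{u\}$ identifies $\beta$ with $\alpha^T$. This gives the second term when
$r=1$.
\end{proof}

By the moment bounds and interpolation, the errors in Lemma \ref{lem:prod}
vanish in every $L^q$ and every $\|\cdot\|_{(q)}$ respectively. Both rules can
therefore be iterated.

Rule \eqref{eq:had} is the recursion for Wick products of Gaussian variables.
It sends the product of monic Hermite polynomials of degrees $l$ and $l'$ in
$Z_\z$ and $Z_b$ to the parallel composition of $l$ copies of $\z$ and $l'$
copies of $b$. These compositions are orthogonal, with squared norms $l!\,l'!$.
They consist of parallel networks when $l+l'\ge2$. This proves part (1).

The series compositions of $\z$ and $\sigma$ are orthonormal. With the empty
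word, they form a basis of the full Fock space on two letters. By
\eqref{eq:mat}, $M_\sigma$ acts on them as $\ell_\sigma+\ell_\sigma^*$, and
$M_\z$ as $\ell_\z+\ell_\z^*+\ell_\z\ell_\z^*$, where $\ell$ is the left
creation operator. In the vacuum state these operators are free, with the laws
of $\varsigma$ and $w$ \cite[Lectures 7 and 13]{NS}. Words of length at least
two consist of series networks. This proves part (2).

In both parts, $h$ is symmetric because the approximated matrix is. \qed

\section{Denoising a Marcenko-Pastur element}\label{app:free}
We prove Proposition \ref{prop:m}. Put $F(s)=s\,m(s)$.

\begin{lemma}\label{lem:mellin}
$F$ is the distribution function of
\[S=\frac{V_1}{V_2}\sqrt{\frac{Y_1}{27\,Y_2Y_3}},\]
where the five variables are independent, $V_1,V_2$ are uniform on $[0,1]$,
$Y_1\sim\mathrm{Gamma}(1)$, $Y_2\sim\mathrm{Gamma}(2/3)$ and
$Y_3\sim\mathrm{Beta}(1/3,5/3)$. For $-1<\beta<2/3$,
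\begin{equation}\label{eq:Psi}
\E S^\beta=\Psi(\beta):=\frac{\Gamma(1+\beta/2)\,\Gamma(1-3\beta/2)}
{(1-\beta^2)\,\Gamma(1-\beta/2)\,\Gamma(2-\beta/2)}.
\end{equation}
\end{lemma}
\begin{proof}
Formula \eqref{eq:Psi} follows from the triplication formula for $\Gamma$. Let
$\eps=1/s$. The element $w+\sqrt\eps\,\varsigma$ has law $\mu_{1,1+\eps,1}$.
Let $g$ be its Cauchy transform, and put $b=-\Im g$. By \eqref{eq:cubic},
\[\Im z=b\,(\chi(g)-\eps),\qquad\chi(g)=|g|^{-2}-|1-g|^{-2}.\]
By the uniqueness in Theorem \ref{thm:known}, $g$ maps $\C^+$ bijectively onto
$\C^-\cap\{\chi>\eps\}$. In particular, the law has a bounded density $\varrho$.

By \cite[Section 3]{Voi}, the projection of $\varsigma$ on the functions of
$w+\sqrt\eps\,\varsigma$ has squared norm $\eps\Phi$, where
$\Phi=\frac{4\pi^2}3\int\varrho^3$ is the free Fisher information. So
$m=\eps(1-\eps\Phi)$, that is, $1-F=\eps\Phi$. The Laplacian of $b^3$ is
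$6b|g'|^2$. Green's identity on the half-plane, followed by the change of
variable $z\mapsto g$, gives
\[\Phi=\frac4{3\pi}\int_\R b^3
=\frac8\pi\iint_{\C^+}(\Im z)\,b\,|g'|^2\,d^2z
=\frac8\pi\iint_{\C^-}b^2(\chi(g)-\eps)_+\,d^2g.\]
For $0<\beta<2/3$, it follows that
\[\int_0^\infty s^{\beta-1}(1-F(s))\,ds
=\frac{J}{(1-\beta)(2-\beta)},\qquad
J=\frac8\pi\iint_{\C^-}b^2\chi_+^{2-\beta}\,d^2g.\]

Substitute $g=\zeta/(1+\zeta)$ with $\zeta=\sqrt u\,e^{-i\varphi}$, so that
$\chi=|1+\zeta|^2(1-u)/u$. Using
$\frac2\pi\int_0^\pi|1+\zeta|^{-2c}\sin^2\varphi\,d\varphi
={}_2F_1(c,c-1;2;u)$, we obtain
\begin{align*}
J&=2\int_0^1u^{\beta-1}(1-u)^{2-\beta}\,
{}_2F_1(2+\beta,1+\beta;2;u)\,du\\
&=\Gamma(\beta)\Gamma(3-\beta)\,{}_3F_2(2+\beta,1+\beta,\beta;2,3;1).
\end{align*}
By Dixon's sum \cite[(16.4.4)]{DLMF}, the last series equals
\[\frac{2\,\Gamma(2+\beta/2)\,\Gamma(1-3\beta/2)}
{\Gamma(3+\beta)\,\Gamma(2-\beta)\,\Gamma(1-\beta/2)\,\Gamma(2-\beta/2)}.\]
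Hence $1-F$ has Mellin transform $\Psi(\beta)/\beta$, which is that of
$\P[S>s]$.
\end{proof}

The function $\Psi(\beta)/\beta$ obeys the recursion
\begin{equation}\label{eq:rec}
c_{\beta+2}=-\frac{\beta(\beta-1)(\beta-2)}
{3(\beta+3)(3\beta+2)(3\beta+4)}\,c_\beta.
\end{equation}
Shifting the contour in the Mellin inversion formula gives
\begin{align}
F(s)&=s-s^2+2s^4-12s^6+110s^8-\cdots&&(27s^2<1),\label{eq:small}\\
F(s)&=1+\frac1s-\sum_{\beta\in\{2/3,\,4/3\}+\{0,2,4,\ldots\}}
c_\beta s^{-\beta}&&(27s^2>1).\label{eq:large}
\end{align}
The coefficients of the even powers in \eqref{eq:small}, and the $c_\beta$ in
\eqref{eq:large}, follow \eqref{eq:rec}, with
\[c_{2/3}=\frac{9\,\Gamma(1/3)}{10\,\Gamma(2/3)^2}=1.314898\ldots,\qquad
c_{4/3}=\frac{9\,\Gamma(2/3)}{7\,\Gamma(1/3)^2}=0.242591\ldots.\]

\begin{proof}[Proof of Proposition \ref{prop:m}]
Put $P=F-sF'=-s^2m'$. The variable $\log S$ is a sum of independent variables
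with log-concave densities, so it has a log-concave density. Hence $sF'$ is a
concave function of $F$, and $P$ is a convex function of $F$. By
\eqref{eq:small}, $P$ vanishes at $0$ and is positive near $0$. So $P>0$ for
all $s>0$, and $m$ decreases from $1$ to $0$ with $m'<0$.

By \eqref{eq:large}, $R=s(1-F)/F-1=O(s^{1/3})$. Also, as $L\to\infty$,
\[\int_0^Lm\,dR=\log\frac L{F(L)}-\E\log_+\frac LS
\longrightarrow\E\log S=\Psi'(0)=\frac12.\]

It remains to prove \eqref{eq:stable}, in which $m^2/|m'|=F^2/P$. We treat
three ranges.

\emph{The range $s\le1/6$.} The series $|m'|=1-6s^2+60s^4-\cdots$ alternates
with decreasing terms. So $|m'|\le1$ and $m\ge5/6$, and
$(5/6)^2+(5/6)^{1/3}/3>1$.

\emph{The range $1/6\le s\le4$.} Convexity reduces this to six evaluations.
\[
\begin{array}{c|cccccc}
s&1/6&0.3&0.5&1&2&4\\\hline
F(s)\ge&.1401&.2210&.3095&.4438&.5755&.6899\\
P(s)\le&.0245&.0629&.1241&.2474&.3957&.5414\\\hline
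F^2/P\ge&&.745&.752&.759&.795&.831\\
m^{1/3}/3\ge&&.300&.284&.254&.220&.185
\end{array}
\]
The first column uses \eqref{eq:small} through order $s^6$. The others use the
terms of \eqref{eq:large} with $\beta<12$. By \eqref{eq:rec}, along each of the
two progressions of $\beta$, the series for $F$ and $P$ alternate with
decreasing terms once $\beta>2$. The first omitted terms bound the truncation
error by $10^{-5}$.

The last two rows hold on the interval that ends at the given column. To see
this, let $P=aF-b$ be the line through two consecutive tabulated pairs. It has
positive slope, so the true endpoints lie below it. By convexity,
$P\le aF-b\le a^2F^2/(4b)$ on the whole interval, and the third row is a lower
bound for $4b/a^2$. The fourth row uses $m=F/s$ at the right endpoint. In each
column, these two rows sum to more than one.

\emph{The range $s\ge4$.} Since $F^2/P\ge2F-P$, \eqref{eq:large} gives
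\[1-\frac{F^2}P\le1-2F+P=\sum_\beta(1-\beta)c_\beta s^{-\beta}
\le\frac{c_{2/3}}3s^{-2/3}.\]
The last step holds because the term $\beta=4/3$ is below $-0.08s^{-4/3}$,
while the later terms total at most $0.003s^{-8/3}$ in absolute value. The
right side is smaller than $m^{1/3}/3$, because
$c_{2/3}^3<2.28<2.75\le sF(s)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AMP} K. Ahn, D. Medarametla, A. Potechin. Graph matrices: norm bounds
and applications. arXiv:1604.03423.
\bibitem{Alon} N. Alon. Tools from higher algebra. In \emph{Handbook of
Combinatorics}, Elsevier, 1995.
\bibitem{AGS} L. Ambrosio, N. Gigli, G. Savar\'e. \emph{Gradient Flows in
Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2008.
\bibitem{BB} K. Bangachev, G. Bresler. Sandwiching random geometric graphs and
Erd\H os--R\'enyi with applications. arXiv:2408.00995.
\bibitem{BBN} M. Brennan, G. Bresler, D. Nagaraj. Phase transitions for
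detecting latent geometry in random graphs. \emph{Probab. Theory Related
Fields} 178, 2020.
\bibitem{BDER} S. Bubeck, J. Ding, R. Eldan, M. R\'acz. Testing for
high-dimensional geometry in random graphs. \emph{Random Structures
Algorithms} 49, 2016.
\bibitem{BG} S. Bubeck, S. Ganguly. Entropic CLT and phase transition in
high-dimensional Wishart matrices. arXiv:1509.03258.
\bibitem{CE} A. Y. Chen, A. El Alaoui. Free-probabilistic state evolution and
random matrix discrepancy. arXiv:2609.11836.
\bibitem{CS} X. Cheng, A. Singer. The spectrum of random inner-product kernel
matrices. \emph{Random Matrices Theory Appl.} 2, 2013.
\bibitem{DM} Y. Deshpande, A. Montanari. Information-theoretically optimal
sparse PCA. \emph{IEEE ISIT}, 2014.
\bibitem{DLMY} S. Dubova, Y. M. Lu, B. McKenna, H.-T. Yau. Universality for the
global spectrum of random inner-product kernel matrices in the polynomial
regime. arXiv:2310.18280.
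\bibitem{FM} Z. Fan, A. Montanari. The spectral norm of random inner-product
kernel matrices. \emph{Probab. Theory Related Fields} 173, 2019.
arXiv:1507.05343.
\bibitem{FMR} M. J. Feldman, T. Misiakiewicz, E. Romanov. Sparse PCA: phase
transitions in the critical regime. arXiv:2412.21038.
\bibitem{GSV} D. Guo, S. Shamai, S. Verd\'u. Mutual information and minimum
mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} 51,
2005.
\bibitem{GWSV} D. Guo, Y. Wu, S. Shamai, S. Verd\'u. Estimation in Gaussian
noise: properties of the minimum mean-square error. \emph{IEEE Trans. Inform.
Theory} 57, 2011.
\bibitem{HL} D. Huang, S. Li. Detecting random geometric graphs with general
kernel. arXiv:2610.12765.
\bibitem{JL} T. Jiang, D. Li. Approximation of rectangular beta-Laguerre
ensembles and large deviations. \emph{J. Theoret. Probab.} 28, 2015.
\bibitem{JP} C. Jones, L. Pesenti. Fourier analysis of iterative algorithms.
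arXiv:2404.07881.
\bibitem{Lat} R. Lata\l a. Some estimates of norms of random matrices.
\emph{Proc. Amer. Math. Soc.} 133, 2005.
\bibitem{LNP} M. Ledoux, I. Nourdin, G. Peccati. Stein's method, logarithmic
Sobolev and transport inequalities. \emph{Geom. Funct. Anal.} 25, 2015.
\bibitem{LL} Z. Lin, H. Lu. Sharp detection and triangle likelihood limits for
quadratic spherical kernel graphs. arXiv:2610.24759.
\bibitem{LY} Y. M. Lu, H.-T. Yau. An equivalence principle for the spectrum of
random inner-product kernel matrices with polynomial scalings.
arXiv:2205.06308.
\bibitem{MP} J. Ma, L. Ping. Orthogonal AMP. \emph{IEEE Access} 5, 2017.
\bibitem{MKMZ} A. Maillard, F. Krzakala, M. M\'ezard, L. Zdeborov\'a.
Perturbative construction of mean-field equations in extensive-rank matrix
factorization and denoising. \emph{J. Stat. Mech.}, 2022.
\bibitem{MWX} C. Mao, Y. Wu, J. Xu. Random geometric graphs with smooth
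kernels: sharp detection threshold and a spectral conjecture. arXiv:2602.14998.
\bibitem{Mar} K. Marton. Bounding $\bar d$-distance by informational
divergence: a method to prove measure concentration. \emph{Ann. Probab.} 24,
1996.
\bibitem{MMU} C. M\'easson, A. Montanari, R. Urbanke. Maxwell construction: the
hidden bridge between iterative and maximum a posteriori decoding. \emph{IEEE
Trans. Inform. Theory} 54, 2008.
\bibitem{MM} M. Mondelli, A. Montanari. Fundamental limits of weak recovery
with applications to phase retrieval. \emph{Found. Comput. Math.} 19, 2019.
\bibitem{NS} A. Nica, R. Speicher. \emph{Lectures on the Combinatorics of Free
Probability}. Cambridge University Press, 2006.
\bibitem{DLMF} \emph{NIST Digital Library of Mathematical Functions}.
\bibitem{PX} A. Potechin, J. Xu. Sharp Lov\'asz-theta bounds on random graphs.
arXiv:2609.30064.
\bibitem{RSF} S. Rangan, P. Schniter, A. K. Fletcher. Vector approximate
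message passing. \emph{IEEE Trans. Inform. Theory} 65, 2019.
\bibitem{Ree} G. Reeves. Additivity of information in multilayer networks via
additive Gaussian noise transforms. \emph{Allerton Conference}, 2017.
\bibitem{SW} R. Speicher, A. Wendel. Entrywise application of non-linear
functions on orthogonally invariant matrices. arXiv:2412.06943.
\bibitem{Str} V. Strassen. The existence of probability measures with given
marginals. \emph{Ann. Math. Statist.} 36, 1965.
\bibitem{Tik} K. Tikhomirov. Sample covariance matrices of heavy-tailed
distributions. \emph{Int. Math. Res. Not.}, 2018.
\bibitem{Voi} D. Voiculescu. The analogues of entropy and of Fisher's
information measure in free probability theory V. \emph{Invent. Math.} 132,
1998.
\bibitem{War} H. E. Warren. Lower bounds for approximation by nonlinear
manifolds. \emph{Trans. Amer. Math. Soc.} 133, 1968.
\end{thebibliography}

\end{document}
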